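# On-policy temporal-difference learning with ReLU networks: lazy scaling and divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsitsiklis and Van Roy showed in 1997 that on-policy Temporal-Difference (TD) learning can diverge for an artificial, spiral-shaped approximator, and asked whether this can happen for neural networks. We show that it can, already for a single ReLU neuron. For every discount factor $\gamma>\sqrt e/2\approx0.824$ we construct a uniformly ergodic Markov reward process, with bounded rewards and a countable, compact state space, on which the mean squared error of the averaged TD(0) dynamics is unbounded. The same process works for bias-free ReLU networks of every depth and width, from an open set of initial weights. The proof rests on the lazy scaling of TD learning, with the outer weights in the role of the scaling parameter. One part of the environment drives this parameter to infinity, and another turns its growth into ever larger bursts of the predicted values. On a continuous version of the process we also prove divergence of the sampled algorithm, for suitable Robbins–Monro step sizes.

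## 1. Introduction

Temporal-difference learning with neural networks is the standard way to estimate values in deep reinforcement learning. Its instabilities are usually attributed to the combination of function approximation, bootstrapping and off-policy data (Sutton and Barto, 2018). For linear models the third ingredient is indeed necessary: Tsitsiklis and Van Roy (1997) proved that on-policy linear TD learning converges. The same paper exhibits a nonlinear model, a spiral in function space, that diverges on-policy. Its authors regarded this model as contrived, and left open whether divergence occurs for commonly used approximators such as neural networks.

There was good reason to expect that it does not. A network is linear in its output weights, and this forces their norm to decrease whenever the predicted values are large. The spiral's steady escape to infinity is therefore impossible.

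The aim of this work is to show that ReLU networks nevertheless diverge. In our example the weights grow during long periods in which the predictions are small. These periods are interrupted by bursts of the predictions, whose heights tend to infinity.

**Related Works.** Our starting point is the work of Agazzi and Lu (2021), who brought the lazy scaling $V\mapsto\alpha V$ of Chizat, Oyallon and Bach (2019) to the non-gradient dynamics of TD learning. For a large, fixed $\alpha$ and under a constant rank condition, they show that the weights stay within $O(1/\alpha)$ of a zero of the model and converge. We apply their scaling where the rank condition fails, with an $\alpha$ that is produced by training itself.

Other convergence results for neural TD learning keep a wide network near its initialization (Cai et al., 2019; Cayci et al., 2021; Ke et al., 2024), assume reversibility (Ollivier, 2018), or add noise and regularization (Settai et al., 2026). The general stability result closest to our question is due to Brandfonbrener and Bruna (2020). For homogeneous models on finite chains, including bias-free ReLU networks, they bound the $\liminf$ of the norm of the values and ask about the $\limsup$. We show that on infinite state spaces their $\liminf$ bound persists while the $\limsup$ can be infinite.

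The earlier examples of divergence known to us use off-policy data (Baird, 1995), a changing greedy policy (Fairbank and Alonso, 2012), or specially designed spirals (Tsitsiklis and Van Roy, 1997; Brandfonbrener and Bruna, 2020). We also borrow two facts from supervised learning. Homogeneous layers remain balanced during training (Du et al., 2018), and weights can blow up when the target lies in the closure of the model class but not in the class (Petersen et al., 2021; Gallon et al., 2022). Under gradient flow such a blow-up never increases the error.

**Contributions.**

1. We answer the question of Tsitsiklis and Van Roy. On an explicit countable chain, the averaged on-policy TD(0) dynamics of a bias-free ReLU network, with all weights trained, has unbounded error. For $\gamma\ge0.9$ the error is at least of order $t^{3/14}$ along a sequence of times.
2. To prove this, we analyze the lazy TD dynamics with a time-dependent scale. The zero set of our model attracts the weights within distance of order $1/\alpha$. As $\alpha$ grows, this region shrinks faster than the weights can follow.
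3. We extend the result to the sampled algorithm, to a bounded activation function, and to episodic TD($\lambda$) for every $\lambda<1$ when $\gamma$ is close to one.

**Organization of the paper.** Section 2 introduces the dynamics, the scaling and the environment. Sections 3 and 4 treat the averaged and the sampled algorithm. Section 5 gives examples and Section 6 discusses the scope of the results. The lemmas are proved in the appendix.

## 2. Markov reward processes, TD learning and the lazy scaling

Let $(\mathcal S,P,r,\gamma)$ be a Markov reward process (MRP) with stationary law $\mu$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The value function $V^*$ is the fixed point of $TV:=r+\gamma PV$. Jensen's inequality and stationarity give $\|Pf\|_\mu\le\|f\|_\mu$, and hence

$$\langle f,\gamma Pf-f\rangle_\mu\le-(1-\gamma)\|f\|_\mu^2.\tag{1}$$

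Along a trajectory $(s_k)$ of the chain, TD(0) updates the weights of a model $V_\theta$ by

$$\theta_{k+1}=\theta_k+\beta_k\big(r(s_k)+\gamma V_{\theta_k}(s_{k+1})-V_{\theta_k}(s_k)\big)\nabla_\theta V_{\theta_k}(s_k).\tag{2}$$

Its averaged dynamics, in which the spiral example is also formulated, is

$$\dot\theta=\langle TV_\theta-V_\theta,\nabla_\theta V_\theta\rangle_\mu.\tag{3}$$

At a kink, $\nabla_\theta V_\theta(s)$ may be any Clarke subgradient. A solution is an absolutely continuous curve satisfying (3) for almost every $t$. Solutions exist and can be continued while they remain bounded (Filippov, 1988). Our statements hold for every solution, and differential inequalities are meant almost everywhere.

### 2.1 ReLU networks and the lazy scaling

By a *ReLU network* we mean a fully connected model

$$V_\theta(s)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_0s)),\qquad\sigma(x)=\max(x,0),$$

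with $L\ge1$ hidden layers of arbitrary widths. Our states lie in $\mathbb R^4$.

The main case is the *narrow* network, with one unit per hidden layer. Write $\omega=(w_1,w_2,u,q)$ for its first-layer weights and $a_1,\dots,a_L$ for the others. When all $a_l$ are positive,

$$V_\theta=\alpha f_\omega,\qquad f_\omega(s)=\sigma(\omega\cdot s),\qquad\alpha=a_1\cdots a_L,$$

and (3) gives

$$\frac1{\alpha^2}\,\dot\omega=\frac1\alpha\big\langle T(\alpha f_\omega)-\alpha f_\omega,\nabla_\omega f_\omega\big\rangle_\mu.$$

Up to a change of time this is the scaled update of Agazzi and Lu, except that $\alpha$ now evolves. By homogeneity, $a_l\dot a_l$ and $\omega\cdot\dot\omega$ both equal $\langle TV_\theta-V_\theta,V_\theta\rangle_\mu$. Therefore

$$a_l^2-|\omega|^2\ \text{ is constant in time for each } l.\tag{4}$$

### 2.2 The environment

**Assumption 1.** The integer $n\ge3$ and the number $\varrho\in(0,1)$ satisfy

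$$\gamma\varrho^{n+1}\big(1+N(1-\varrho)\big)>1,\qquad\text{where }N:=2n+1.\tag{5}$$

Such a pair exists whenever $\gamma>\sqrt e/2$. Indeed, for $\varrho=1-1/N$ the left side tends to $2\gamma/\sqrt e$ as $n\to\infty$.

Let $Z$ be uniform on $(0,1]$. We use two choices of a probability measure $\nu$ on $(0,1]$.

- In the *continuous* version, $\nu$ is the law of $z=Z$.
- In the *countable* version, $\nu$ is the law of the number $z$ obtained by rounding $Z$ up to the set $\{\zeta^j:j\ge0\}$. Here $\zeta=\varrho^{1/k}\ge1/2$, and $k$ is a large integer fixed in the proof of Lemma 1.

In both cases $\varrho\,\nu(E)=\nu(\varrho E)$ for $E\subseteq(0,1]$.

The state space is the compact set consisting of a *curve* and a *segment*,

$$x(z)=z^n(-z,1,0,0),\qquad y(z)=(0,0,-z,1),\qquad z\in\operatorname{supp}\nu.$$

It contains the origin $x(0)$ and the point $y(0)$. The rewards are

$$r(x(z))=-z^n,\qquad r(y(0))=1,\qquad r(y(z))=0\ \text{ for }z>0.$$

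The transitions are as follows.

- From $x(z)$ with $z>0$, move to $x(\varrho z)$ with probability $\varrho$, and otherwise to the origin.
- From any $y(z)$, move to the origin.
- From the origin, with probability $1/4$ each: stay; move to $y(0)$; move to $y(z)$ with $z\sim\nu$; move to $x(z)$ with $z\sim\nu$ conditioned on $z>\varrho$.

On the curve, the process is thus a stable linear system with random resets and a linear reward. Every state leads to the origin with probability at least $\min(1/4,1-\varrho)$, so the chain is uniformly ergodic. The countable version is irreducible and aperiodic. Using $\varrho\,\nu(E)=\nu(\varrho E)$, one checks that the stationary law is

$$\mu=\frac1{6+g}\big(4\delta_0+\delta_{y(0)}+y_\#\nu+g\,x_\#\nu\big),\qquad g:=\frac1{1-\varrho}.$$

## 3. Divergence of the averaged dynamics

**Theorem 1 (Divergence, averaged case).** *Let Assumption 1 hold, and consider either version of the MRP above. For every ReLU network there is a nonempty open set of initial weights from which every solution of (3) exists for all $t\ge0$ and has the following property. There are $c>0$ and times $t_j\to\infty$ such that*

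$$V_{\theta(t_j)}(x(z))\ge c\,z^n(1-z)\,t_j^{3/(2N)}\qquad\text{for all }z\in\operatorname{supp}\nu.$$

*In particular, $\limsup_{t\to\infty}\|V_{\theta(t)}-V^*\|_\mu=\infty$.*

Since the set is open, divergence has positive probability under any nondegenerate Gaussian initialization.

**Proof of Theorem 1.** We begin with the narrow network with positive weights, and rescale time to remove the factor $1/(6+g)$ from $\mu$. Positive constants $c,C$ depend only on the MRP and on $L$, and may change from line to line. Primed constants may also depend on the solution.

Set

$$w=(w_1,w_2),\qquad v=\alpha w,\qquad\varphi=w_2/w_1,\qquad\hat\varphi=\min(\varphi,1).$$

Then $V_\theta(x(z))=z^n\sigma(v_2-zv_1)$, so the first-layer unit is active at $x(z)$ when $z<\varphi$. For $0<z\le\varphi$ it is also active at $x(\varrho z)$, and the expected TD error is

$$(TV_\theta-V_\theta)(x(z))=-z^n(1+d_2v_2-d_1zv_1),\tag{6}$$

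where $d_1=1-\gamma\varrho^{n+2}$ and $d_2=1-\gamma\varrho^{n+1}$.

Let $\chi(z)$ be the derivative of the activation at $x(z)$, so that $\mathbf 1_{z<\varphi}\le\chi(z)\le\mathbf 1_{z\le\varphi}$. With $M_i=\int z^{2n+i}\chi\,d\nu$, equation (3) yields

$$\dot w=g\alpha G,\qquad\begin{aligned}G_1&=(1+d_2v_2)M_1-d_1v_1M_2,\\ G_2&=-(1+d_2v_2)M_0+d_1v_1M_1.\end{aligned}\tag{7}$$

Thus the segment influences $w$ only through the scale $\alpha$.

The proof uses five lemmas. The first describes the field $G$.

**Lemma 1 (Threshold).** *There are constants $0<h_1<h_2<h_3$ such that, for all $v_1,v_2>0$:*

- *(a) if $\min(v_1,v_2)\le h_1$, then $G_1\ge0$;*
- *(b) if $v_2\le h_3$, then $G_2\le-c\hat\varphi^N$;*
- *(c) if $\varphi\le1$, then $G_2\ge\varphi^N(cv_2-C)$ and $G_1\ge-C\varphi^{N+1}v_2$;*
- *(d) if $\varphi\le1$ and $v_2\ge h_2$, then $v_1G_1\le v_2G_2$;*
- *(e) $v\cdot G\le0$, and $v\cdot G\le-c|v|$ if $\varphi\ge1$.*

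On the half-line $\{w_1>0,\ w_2=0\}$ the model vanishes on the curve and the rank of its derivative drops. By (b), the negative reward pulls $w$ towards this half-line as long as $w_2\le h_3/\alpha$, which is the length scale of lazy training. By (c), bootstrapping pushes $w$ away once $\alpha w_2$ is large.

We next show that the segment makes $\alpha$ grow. For a large $R$, let $\mathcal U$ be the nonempty open set of positive weights satisfying

$$u>R,\qquad|a_l^2-u^2|<1\ \text{ for all } l,\qquad\tfrac18<u^Lq<4,\qquad|w|<1,\qquad v_2<h_2.$$

The remaining lemmas hold for all sufficiently large $R$ and every solution starting in $\mathcal U$.

**Lemma 2 (Growth of the scale).** *The solution exists for all $t\ge0$, its weights stay positive, $|w|<1$, and*

$$|\alpha/u^L-1|\le CR^{-2},\qquad c\,u^{-L-2}\le\dot u\le C\,u^{-L-2}.$$

*In particular, $ct\le u(t)^{L+3}-u(0)^{L+3}\le Ct$.*

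The last three lemmas describe one cycle of the dynamics. Put $\kappa=(3L+3)/N$, and note that $\kappa<L$ because $N\ge7$.

**Lemma 3 (Charging).** *There is $c_0>0$, independent of $R$, with the following property. If $v_2(\tau_0)\le h_2$, then $v_1(\tau_1)\ge c_0u(\tau_1)^\kappa$ for some $\tau_1\ge\tau_0$.*

**Lemma 4 (Burst).** *If $v_1(\tau_1)\ge c_0u(\tau_1)^\kappa$, then $v_2(\tau_2)\ge v_1(\tau_2)\ge c\,u(\tau_2)^\kappa$ for some $\tau_2\ge\tau_1$.*

**Lemma 5 (Reset).** *If $v_2(\tau_2)\ge v_1(\tau_2)$, then $v_2(\tau_3)\le h_2$ for some $\tau_3>\tau_2$.*

Since $v_2(0)<h_2$, we can apply Lemmas 3, 4 and 5 in turn, indefinitely. Let $t_j$ be the successive times given by Lemma 4. For large $R$ we have $v_2(t_j)\ge cR^\kappa\ge2h_2$, while $v_2\le h_2$ somewhere in each interval $(t_j,t_{j+1})$. By continuity of $v_2$, the $t_j$ cannot accumulate at a finite time. At these times,

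$$V_\theta(x(z))=z^n(v_2-zv_1)\ge c\,z^n(1-z)\,u^\kappa\ge c\,z^n(1-z)\,t_j^{\kappa/(L+3)}.$$

We have $\kappa/(L+3)\ge3/(2N)$ and $|V^*|\le1/(1-\gamma)$. This proves the theorem for the narrow network.

For a general network, choose one unit in each hidden layer and give the path through these units weights in $\mathcal U$. Give every other first-layer unit weights with signs $(+,-,+,-)$. Give every other unit in a later hidden layer a negative weight from the chosen unit of the preceding layer. The remaining weights are arbitrary.

These conditions are open. As long as the path weights are positive, all units off the path output zero on $\mathcal S$, and they continue to do so under small changes of the weights. Hence the weights off the path have zero gradient, and the path evolves as the narrow network. ∎

The $\limsup$ in Theorem 1 cannot be replaced by a limit. This follows from the homogeneity argument of Brandfonbrener and Bruna, which we record for general state spaces.

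**Proposition 1.** *For every MRP with bounded states and rewards, every global solution of (3) for a ReLU network satisfies*

$$\frac1t\int_0^t\|V_{\theta(\tau)}\|_\mu^2\,d\tau\le\frac{|W_L(0)|^2}{(1-\gamma)t}+\frac{\|r\|_\mu^2}{(1-\gamma)^2}.$$

**Proof.** By linearity in $W_L$, inequality (1) and Young's inequality,

$$\frac d{dt}|W_L|^2=2\langle V_\theta,TV_\theta-V_\theta\rangle_\mu\le\frac{\|r\|_\mu^2}{1-\gamma}-(1-\gamma)\|V_\theta\|_\mu^2.$$

Integrating gives the claim. ∎

## 4. Divergence of the sampled algorithm

**Theorem 2 (Divergence, sampled case).** *Consider the continuous version of the MRP. Let $\theta_0$ belong to the open set constructed for Theorem 1, and let $\eta\in(0,1)$. There is a deterministic, nonincreasing sequence $0<\beta_k\le\eta$, with $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$, such that from any initial state the iterates (2) satisfy*

$$\mathbb P\Big(\limsup_{k\to\infty}\|V_{\theta_k}-V^*\|_\mu=\infty\Big)\ge1-\eta.$$

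The step sizes are chosen so small that the iterates follow (3) through each burst. The divergence therefore does not come from overshooting.

**Proof of Theorem 2.** As above, it suffices to treat the narrow network. Let $\mathcal D$ be the set of positive weights. We use the following finite-horizon estimate, an instance of the ODE method (Borkar, 2008).

**Lemma 6 (Tracking).** *The field (3) is locally Lipschitz on $\mathcal D$. Denote its flow by $\Phi_t$. Let $K$ be a compact set whose trajectories remain in $\mathcal D$ on $[0,\tau]$, and let $\varepsilon>0$. For every sufficiently small constant step size $\beta$, every $\theta_0\in K$ and every initial state,*

$$\mathbb P\Big(\max_{k\le\tau/\beta}|\theta_k-\Phi_{k\beta}(\theta_0)|>\varepsilon\Big)\le\varepsilon.$$

The set $\mathcal U^+=\bigcup_{t\ge0}\Phi_t(\mathcal U)$ is open and forward invariant. By Theorem 1, the continuous function $\theta\mapsto\|V_\theta-V^*\|_\mu$ is unbounded along every trajectory in $\mathcal U^+$.

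We define the step sizes in stages $i=1,2,\dots$, starting from $K_1=\{\theta_0\}$. Suppose that a compact set $K_i\subset\mathcal U^+$ is given. By compactness, there is $\tau_i\ge1$ such that every trajectory from $K_i$ has error greater than $i+1$ at some time in $[0,\tau_i]$.

Choose $\varepsilon_i\le\eta2^{-i}$ so small that the closed $\varepsilon_i$-neighborhood $K_{i+1}$ of $\Phi_{\tau_i}(K_i)$ lies in $\mathcal U^+$. By uniform continuity, we may also require that tracking such a trajectory within $\varepsilon_i$, on a fine enough time grid, forces an error greater than $i$.

Stage $i$ consists of $\tau_i/b_i$ steps of size $b_i$. We choose $b_i$ so that this number is an integer, the grid is fine enough, and Lemma 6 applies to $(K_i,\tau_i,\varepsilon_i)$. We also require $b_i\le\min(b_{i-1},2^{-i}/\tau_i)$, where $b_0=\eta$.

Then $\sum_k\beta_k=\sum_i\tau_i=\infty$ and $\sum_k\beta_k^2=\sum_i\tau_ib_i\le1$. By the Markov property and a union bound, tracking succeeds in every stage with probability at least $1-\eta$. On this event the error exceeds $i$ during stage $i$, for every $i$. ∎

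## 5. Examples

### 5.1 A single neuron

Take $n=3$ and $\varrho=0.9$. At $\gamma=0.9$ the left side of (5) equals $0.9^5\cdot1.7=1.003833$, so Assumption 1 holds for all $\gamma\ge0.9$. The curve consists of the points $(-z^4,z^3,0,0)$ with reward $-z^3$, and those with $z>0$ have total stationary probability $5/8$. For the model $a\,\sigma(\omega\cdot s)$, which has five weights, Theorem 1 gives

$$\limsup_{t\to\infty}\ t^{-3/14}\,\|V_{\theta(t)}-V^*\|_\mu>0.$$

Both the nonlinearity and bootstrapping are needed. By (1), the averaged dynamics of the linear model $\omega\cdot s$ converges on this MRP. Gradient flow on $\|V_\theta-V^*\|_\mu^2$ keeps the error of the neuron bounded.

### 5.2 A bounded activation

For $L=1$, the preactivations along our solutions never exceed $\max(w_2,q)<1$. Theorem 1 therefore also holds for a single neuron with the clipped activation $\min(\sigma,6)$.

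Agazzi and Lu state a uniform bound on the values for the mean-field dynamics with bounded, smooth activations, and a single neuron is a point-mass solution of such dynamics. Our activation is not smooth, so their statement is not contradicted. The example does show that boundedness of the activation and homogeneity in the outer weight cannot by themselves yield this bound. The outer weight decreases whenever the values are large, and yet it tends to infinity.

### 5.3 Eligibility traces

Regard each visit to the origin as the end of an episode, at which the eligibility trace is reset. The averaged TD($\lambda$) dynamics is then (3) with $TV_\theta-V_\theta$ replaced by $\sum_{j\ge0}(\gamma\lambda\tilde P)^j(TV_\theta-V_\theta)$. Here $\tilde P$ is the kernel killed on entering the origin.

**Proposition 2.** *For every $\lambda\in[0,1)$ there are $\varrho<1$ and $\gamma_0<1$ such that, with $n=3$ and any $\gamma\in(\gamma_0,1)$, the conclusion of Theorem 1 holds for episodic TD($\lambda$).*

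**Proof.** Identity (4) and the equations on the segment are unchanged. On the curve, $\tilde Pz^j=\varrho^{j+1}z^j$. By (6), equation (7) keeps its form, with $g$ and $d_1$ replaced by

$$\frac g{1-\gamma\lambda\varrho^{n+1}}\qquad\text{and}\qquad\tilde d_1=d_1\,\frac{1-\gamma\lambda\varrho^{n+1}}{1-\gamma\lambda\varrho^{n+2}}.$$

Parts (a)–(d) of Lemma 1 require only $\tilde d_1/d_2>(N+1)/N=8/7$. If we let $\gamma\to1$ and then $\varrho\to1$, this ratio tends to $5/4$, so the requirement can be met.

For part (e), we have $\sum_j(\gamma\lambda\tilde P)^jr\le r$ on the curve, and

$$\sum_{j\ge0}(\gamma\lambda\tilde P)^j(\gamma\tilde P-I)=-I+\gamma(1-\lambda)\sum_{j\ge0}(\gamma\lambda)^j\tilde P^{j+1}.$$

The last term has norm at most $\gamma(1-\lambda)/(1-\gamma\lambda)<1$ on $L^2(\mu)$, so the proof of (e) carries over. The other lemmas use the curve only through (7) and Lemma 1. ∎

## 6. Conclusions and future work

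On-policy sampling does not prevent TD learning with neural networks from diverging. In our example the cause is the scale $\alpha$ that, when fixed, stabilizes training near points of constant rank. Here it grows without bound while the first layer keeps returning to a neighborhood of the set where the rank drops.

The result has limits. Our networks have no bias terms, and we require $\gamma>\sqrt e/2$. The state space is infinite, and we make no claim about a fixed finite chain. For wide networks our open set has only one active unit per layer, so its probability under standard initialization is small. This is consistent with the known guarantees in the lazy regime. It would be interesting to know whether similar bursts occur with bias terms, with smooth activations, or from typical initializations of a wide network.

## Appendix A. Supplementary proofs for the averaged dynamics

### A.1 The field at a fixed scale

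**Proof of Lemma 1.** Write $M_i=m_i\hat\varphi^{N+i}$ and set

$$A=d_1m_1-d_2m_0,\qquad B=d_1m_2-d_2m_1.$$

For $\varphi\le1$, substituting $v_1\varphi=v_2$ in (7) gives

$$G_2=\varphi^N(Av_2-m_0),\qquad G_1=\varphi^{N+1}(m_1-Bv_2),\tag{8}$$

and therefore

$$v_1G_1-v_2G_2=\varphi^Nv_2\big(m_0+m_1-(A+B)v_2\big).\tag{9}$$

For $\varphi\ge1$, the inequality $v_1\le v_2$ gives

$$G_2\le Av_2-m_0,\qquad G_1\ge m_1-Bv_1.\tag{10}$$

In the continuous version, $m_i=1/(N+i)$. Condition (5) is equivalent to $Nd_1>(N+1)d_2$, so

$$\frac B{m_1}=\frac{N+1}{N+2}\,d_1-d_2>\frac N{N+1}\,d_1-d_2=\frac A{m_0}>0.$$

We can thus choose the thresholds so that

$$0<h_1<\frac{m_1}B<\frac{m_0+m_1}{A+B}<h_2<h_3<\frac{m_0}A.\tag{11}$$

Parts (a)–(d) follow directly from (8)–(11).

In the countable version, $Z\le z<Z/\zeta$. Hence $\chi(z)=1$ when $Z\le\zeta\hat\varphi$, and $\chi(z)=0$ when $Z>\hat\varphi$. It follows that

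$$\zeta^{N+i}\le(N+i)\,m_i\le\zeta^{-(N+i)}$$

for every $\varphi$ and every admissible $\chi$. So $m_i$, $A$ and $B$ converge uniformly to their continuous values as $k\to\infty$. Fix $k$ so large that $A>0$, $B>0$ and (11) hold with uniform margins. Parts (a)–(d) follow as before.

For (e), let $f$ equal $V_\theta$ on the curve and zero on the segment. From a state $x(z)$ with $z>0$, the chain moves along the curve or to the origin, where $V_\theta=0$. By (1),

$$\frac g{6+g}\,v\cdot G=\langle f,r+\gamma Pf-f\rangle_\mu\le\langle f,r\rangle_\mu.$$

Consequently

$$v\cdot G\le-\int z^{2n}\sigma(v_2-zv_1)\,d\nu\le0.$$

If $\varphi\ge1$, the integral is at least $v_2\int z^{2n}(1-z)\,d\nu\ge c|v|$. ∎

### A.2 Growth of the scale

**Proof of Lemma 2.** On the segment we have $V_\theta(y(z))=\alpha\sigma(q-zu)$ and $TV_\theta-V_\theta=r-V_\theta$. With $\psi=q/u$, this gives

$$\dot u=\alpha^2q\,J_1,\qquad\dot q=\alpha\big(1-\alpha q(1+J_0)\big),\qquad J_i=\int z^i\sigma(1-z/\psi)\,d\nu.$$

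Clearly $0\le J_0\le1$. For $\psi\le1$ we also have $\psi^2/128\le J_1\le\psi^2$. The upper bound uses $\nu((0,\psi])\le\psi$. For the lower bound, restrict to $Z\in[\psi/8,\psi/4]$, where $z\in[\psi/8,\psi/2]$.

Put $\xi=u^Lq$. Let $[0,t_*)$ be the maximal interval on which the solution exists, its weights are positive and $\xi\in(1/8,4)$. On this interval $u$ increases, so $u>R$, $q<1$ and $\psi<1$. By Lemma 1(e), $|w|$ does not increase.

By (4) and the initial conditions, $|a_l^2-u^2|<3$ for each $l$. Hence $|\alpha/u^L-1|\le CR^{-2}$, and we may assume $3/4\le\alpha/u^L\le4/3$. The product $\alpha q$ then lies between two positive constants, and $\psi=\xi u^{-L-1}$. Thus $\dot u=\alpha(\alpha q)J_1$ satisfies the stated bounds.

It remains to show that $t_*=\infty$. We have $\dot\xi=u^L\dot q+L\xi\dot u/u$.

- If $\xi\le1/4$, then $\alpha q\le1/3$. So $\dot q>0$ and $\dot\xi>0$.
- If $\xi\ge2$, then $\alpha q\ge3/2$. So $\dot\xi\le-\alpha u^L/2+Cu^{-L-3}<0$ for large $R$.

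Therefore $\xi$ remains in a compact subinterval of $(1/8,4)$.

Suppose that $t_*<\infty$. Then all weights are bounded on $[0,t_*)$, and $\alpha\le\bar\alpha$ for some $\bar\alpha$. By Lemma 1(a), $\dot w_1\ge0$ whenever $w_1\le h_1/\bar\alpha$, so $w_1$ is bounded away from zero. By Lemma 1(c), $\dot w_2\ge-C'w_2$ whenever $w_2\le w_1$, so $w_2$ is also bounded away from zero. The bounds above give the same for $u$, $q$ and the $a_l$. This contradicts the maximality of $t_*$. ∎

### A.3 The cycle

**Proof of Lemma 3.** Suppose that $v_1<c_0u^\kappa$ on $[\tau_0,\infty)$. Let $p=u^Lw_2$, so that $p/v_2=1+O(R^{-2})$ by Lemma 2.

Whenever $h_1/4\le v_2\le h_3$, we have $\varphi\ge h_1/(4c_0u^\kappa)$. Lemma 1(b), Lemma 2 and the identity $2L-\kappa N=-L-3$ then give

$$\frac{\dot p}p=L\frac{\dot u}u+\frac{g\alpha^2G_2}{v_2}\le Cu^{-L-3}-c\min\big(u^{2L},\,c_0^{-N}u^{-L-3}\big),$$

where $c$ and $C$ do not depend on $c_0$. Choosing first $c_0$ small and then $R$ large, we obtain

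$$\dot p/p\le-u^{-L-3}.\tag{12}$$

Let $h=(h_2+h_3)/2$. For large $R$ the following hold:

- $p(\tau_0)<h$;
- (12) applies whenever $p\in[h_1/2,h]$;
- $p\le h_1/2$ implies $v_2\le h_1$.

By Lemma 2, $\int_{\tau_0}^\infty u^{-L-3}\,dt=\infty$. Hence $p$ lies in $(0,h_1/2]$ from some time on. By Lemma 1(a), $w_1$ is nondecreasing from then on, so $v_1\ge c'u^L$. Since $u\to\infty$ and $\kappa<L$, this contradicts $v_1<c_0u^\kappa$. ∎

**Proof of Lemma 4.** If $\varphi(\tau_1)\ge1$, take $\tau_2=\tau_1$. Otherwise let $\tau_2\le\infty$ be the first later time at which $\varphi=1$. Write $\bar u=u(\tau_1)$.

*Step 1: $w_1$ loses at most a constant factor before $\tau_2$.* Let $c,C$ be the constants of Lemma 1(c). Set $K=(C+1)/c$ and $E=w_1^2+Kw_2^2$. On $[\tau_1,\tau_2)$,

$$\dot E=2g(v_1G_1+Kv_2G_2)\ge2g\,\varphi^Nv_2(v_2-KC)=2g\,v_1^{-N}v_2^{N+1}(v_2-KC).$$

The function $v_2^{N+1}(v_2-KC)$ is bounded below on $(0,\infty)$, and $E\le(1+K)w_1^2$. With a new constant $C$, it follows that

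$$\frac d{dt}E^{N/2+1}\ge-C\,w_1^Nv_1^{-N}=-C\alpha^{-N}.$$

By Lemma 2, the total decrease of $E^{N/2+1}$ is at most

$$C\int_{\tau_1}^\infty\alpha^{-N}\,dt\le C\int_{\bar u}^\infty u^{L+2-LN}\,du\le C\,\bar u^{\,L+3-LN}.$$

On the other hand, the hypothesis gives $w_1(\tau_1)\ge c\,\bar u^{\,\kappa-L}$, so

$$E(\tau_1)^{N/2+1}\ge c\,\bar u^{(\kappa-L)(N+2)}=c\,\bar u^{\,2\kappa}\,\bar u^{\,L+3-LN}.$$

Since $\bar u>R$, for large $R$ the decrease is at most half of the initial value. Therefore

$$w_1(t)\ge c\,\bar u^{\,\kappa-L}\ge c\,u(t)^{\kappa-L}\qquad\text{on }[\tau_1,\tau_2).\tag{13}$$

*Step 2: $\tau_2$ is finite.* Suppose not. By the first inequality in (13), $w_1$ is bounded away from zero. Lemma 1(c) gives $\dot w_2\ge-C'\alpha w_2^N$, that is, $\frac d{dt}w_2^{1-N}\le C'\alpha$. By Lemma 2, $\int_{\tau_1}^t\alpha\le Cu(t)^{2L+3}$. Hence $w_2^{1-N}\le C'u^{2L+3}$, and

$$v_2\ge c'\,u^{\,L-(2L+3)/(N-1)}.$$

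The exponent is positive because $L(N-1)\ge6L>2L+3$. Thus $v_2\to\infty$.

Using Lemma 1(c) again, together with $w_1<1$, we get $\dot w_2\ge w_2^N$ for all large $t$. Then $w_2$ is unbounded, contradicting $|w|<1$.

At time $\tau_2$ we have $v_2=v_1=\alpha w_1\ge c\,u^\kappa$ by (13). ∎

**Proof of Lemma 5.** Suppose first that $\varphi\ge1$ on $[\tau_2,\infty)$. Lemma 1(e) then gives $\frac d{dt}|w|\le-c\alpha\le-c$ on this interval, which is impossible. So $\varphi(t'')<1$ for some $t''>\tau_2$.

Let $t'\in[\tau_2,t'')$ be the last time before $t''$ at which $\varphi=1$. On $(t',t'']$ we have $\varphi<1$, and $w_1^2-w_2^2$ passes from zero to a positive value. Its derivative $2g(v_1G_1-v_2G_2)$ is therefore positive at some time $\tau_3$ in this interval. By Lemma 1(d), $v_2(\tau_3)<h_2$. ∎

## Appendix B. Supplementary proofs for the sampled algorithm

**Proof of Lemma 6.** Write (2) as $\theta_{k+1}=\theta_k+\beta H(\theta_k,s_k,s_{k+1})$. The field $F(\theta)$ of (3) is the stationary mean of $H(\theta,\cdot,\cdot)$. Let $K'\subset\mathcal D$ be compact. In this proof, constants may depend on $K'$ and $\tau$.

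The function $H$ is bounded on a neighborhood of $K'$. If $\theta\in K'$ and $|\theta'-\theta|\le\rho$ with $\rho$ small, then

$$|H(\theta',s,s')-H(\theta,s,s')|\le C\rho+C\,\mathbf 1\{s\in I_{\theta,\rho}\}.\tag{14}$$

Here $I_{\theta,\rho}$ consists of the states $x(z)$ with $|z-w_2/w_1|\le C\rho$ and the states $y(z)$ with $|z-q/u|\le C\rho$. These are the only states at which the unit can switch on or off. For small $\rho$ this set contains neither atom of $\mu$, so $\mu(I_{\theta,\rho})\le C\rho$. Taking stationary means in (14) shows that $F$ is locally Lipschitz.

By uniform ergodicity, covariances along the chain decay geometrically. Hence, for every bounded $f$ and every initial state,

$$\mathbb E\,\Big|\frac1m\sum_{k<m}f(s_k,s_{k+1})-\mathbb E_\mu f\Big|\le C\|f\|_\infty\,m^{-1/2}.\tag{15}$$

Now take $K'$ to be a compact neighborhood of $\Phi_{[0,\tau]}(K)$ in $\mathcal D$. Divide the steps into blocks of length $m=\lceil\beta^{-1/2}\rceil$, and stop at the first block that starts outside $K'$. Within each earlier block the weights move by at most $\rho=Cm\beta$.

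Condition on the past at the start of block $j$. Apply (15) to $H(\theta_{jm},\cdot,\cdot)$ and to the indicator in (14). This gives

$$\theta_{(j+1)m}=\theta_{jm}+m\beta\big(F(\theta_{jm})+e_j\big),\qquad\mathbb E\big[|e_j|\ \big|\ \text{past}\big]\le C(m^{-1/2}+m\beta)\le C\beta^{1/4}.$$

The accumulated error $\Delta=\sum_{j\le\tau/(m\beta)}m\beta|e_j|$, summed up to the stopping time, thus has expectation at most $C\beta^{1/4}$.

By the discrete Grönwall inequality, the iterates stay within $C(\Delta+m\beta)$ of the trajectory of (3) until time $\tau$ or the stopping time, whichever comes first. When this distance is small enough, stopping cannot occur before $\tau$. Markov's inequality completes the proof, uniformly in $\theta_0\in K$ and in the initial state. ∎
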